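# A Short Proof of a Corrected Running Time Bound for an FPTAS for Convex Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halman, Nannicini, and Orlin [*SIAM J. Optim.*, 25 (2015), pp. 317–350] gave a fully polynomial-time approximation scheme (FPTAS) for convex stochastic dynamic programs with scalar integer states and actions and independent, explicitly listed random variables. We give a short, self-contained analysis of their algorithm. First, we derive the accuracy and the size of their approximation sets by comparing affine functions at two points. Second, we prove their approximation guarantee for the same class of programs, together with their running time bound with one parameter corrected. That parameter, the smaller of a ratio of values and a ratio of slopes, is measured here on the optimal value functions instead of the single-period costs, and we bound it in terms of the input. Third, we show that a correction is necessary: in the oracle model, no deterministic algorithm meets the bound as printed.

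**Key words.** dynamic programming, fully polynomial-time approximation scheme, piecewise linear approximation, discrete convexity

**AMS subject classifications.** 90C39, 90C59, 68W25

## 1. Introduction

We study a system observed at times $t=1,\dots,T+1$. In state $I_t\in\mathcal S_t$, a controller picks an action $x_t\in\mathcal A_t(I_t)$. A random variable $D_t$ is then drawn, the cost $g_t(I_t,x_t,D_t)$ is paid, and the system moves to $I_{t+1}=f_t(I_t,x_t,D_t)$. The final state costs $g_{T+1}(I_{T+1})$. The $D_t$ are independent, and the goal is to minimize the expected total cost. This stochastic dynamic program (DP) is solved by Bellman's recursion.

**Theorem 1.1** (see [2]). *The optimal expected cost from state $I$ at time $t$ is $z_t(I)$, where $z_{T+1}=g_{T+1}$ and*
$$z_t(I)=\min_{x\in\mathcal A_t(I)}E\big[g_t(I,x,D_t)+z_{t+1}(f_t(I,x,D_t))\big],\qquad t=1,\dots,T.$$

The state and action spaces can be exponentially large. An FPTAS approximates $z_1(I_1)$ within a factor $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$. The main theorem of Halman, Nannicini, and Orlin [9, Thm. 3.3] concerns *convex* DPs (Definition 2.1). It asserts that their algorithm is an FPTAS with running time
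$$O\!\left(\Big(t_g+t_f+\log\Big(\frac T\epsilon\log U\Big)\Big)\,\frac{n^*T^2}{\epsilon}\,\log U\,\log U_{\mathcal S}\,\log U_{\mathcal A}\right)\tag{1.1}$$
for $U=\min\{U_\sigma,TU_g\}$. Here $U_\sigma$ and $U_g$ are ratios of extreme slopes and of extreme values of the single-period costs. All symbols are defined in section 2.

The argument in [9] analyzes a routine that compresses a convex function, using separate estimates for the values, the slopes, and the interpolation error. For the remaining steps it relies on the framework of [5]. Our proof rests on three elementary observations and uses no outside result except Theorem 1.1.

1. A chord that lies below $K$ times a tangent at both ends lies below it throughout. This bounds the error.
2. Once a later tangent overtakes $K$ times an earlier one, it stays above. This bounds the number of breakpoints.
3. At an integer state, the expected cost is affine between consecutive integer actions. This preserves convexity from stage to stage.

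We do not prove (1.1) with $U=\min\{U_\sigma,TU_g\}$, because that statement is false (Proposition 4.2). The algorithm compresses value functions, whose ratios are not controlled by those of the single-period costs. For the same algorithm and every convex DP, we prove the approximation guarantee, polynomiality, and (1.1) with the two ratios measured on the functions $z_t$. We also obtain (1.1) with
$$U=Q\cdot\min\{(2A+4)^T\,U'_\sigma,\ (T+1)\,U_g\}.\tag{1.2}$$
Here $Q$ is the product of the denominators of the $T$ distributions, $A$ bounds the coefficient of the state in the dynamics, and $U'_\sigma$ is a slope ratio that includes the action costs. The implementation variant and the floating point analysis of [9, sect. 4] are not treated here.

Section 2 recalls the model and the algorithm, and section 3 states the results that make up the analysis. Section 4 discusses the parameter $U$, and section 5 concludes. The whole proof of the main theorem is in Appendix A. Appendix B proves the claims of section 4.

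### 1.1. Literature review

The technique of $K$-approximation sets was introduced for inventory control in [6] and developed into a framework for monotone and convex DPs in [5]. The backward scheme, the propagation of errors, and the convexity of the value functions are due to these papers. The closest work is [9], to which we owe the tangent test, the idea of counting breakpoints by slopes, and part (i) of Theorem 3.1.

Later work simplifies the monotone framework [1] and treats continuous states [8] and vector actions [7]. In the model of [7], the running time depends explicitly on certain smallest probabilities and on a positive lower bound for the terminal cost. Similar quantities appear in section 4.

Enclosing a convex function between chords and tangents is classical; see [13], and [10] for relative error in the concave case. The paper [3] compares a chord algorithm with the best approximation of the given curve, under a different oracle and error measure. Part (ii) of Theorem 3.1 is in that spirit. Rounding a midpoint up and down is a standard device of discrete convex analysis [4, 12], where it is used to show that partial minimization preserves convexity [11]. Our proof of Proposition 3.2 is an instance of it.

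## 2. Preliminaries

### 2.1. Definitions

We write $[a,\dots,b]$ for a contiguous interval of integers. Let $D\subset\mathbb Z$ be finite, with largest element $D^{\max}$. A function $\varphi$ on $D$ is *convex* if its piecewise linear interpolant is convex, and its *slopes* are those of the interpolant. The *tangent* $\ell_x$ at $x\in D$ is the affine function that agrees with $\varphi$ at $x$ and at the next point of $D$ (the previous point if $x=D^{\max}$). For convex $\varphi$ we have $\ell_x\le\varphi$ on $D$.

For $\varphi\ge0$, let $V(\varphi)$ be the ratio of the largest to the smallest nonzero value. Let $R(\varphi)$ be the same ratio for the absolute slopes. A ratio with no nonzero terms is taken to be 1. We put
$$\rho(\varphi):=\min\{V(\varphi),R(\varphi)\}.$$

**Definition 2.1** (see [5, 9]). *A DP is* convex *if the following hold for every $t$.*

1. *The sets $\mathcal S_t$ and $\mathcal A_t(I)\subseteq\mathcal A_t$ are nonempty contiguous intervals. The feasible pairs $(I,x)$ are the integer solutions of a system of inequalities $\alpha I+\beta x\le\gamma$ with $\alpha,\beta\in\{-1,0,1\}$ and $\gamma\in\mathbb Z$.*
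2. *$f_t(I,x,d)=a_t(d)I+b_t(d)x+c_t(d)\in\mathcal S_{t+1}$, with $a_t(d),c_t(d)\in\mathbb Z$ and $b_t(d)\in\{-1,0,1\}$.*
3. *$g_t(I,x,d)=g^I_t(I,d)+g^x_t(x,d)+u_t(f_t(I,x,d))$. The* components *$g_t^I(\cdot,d)$, $g_t^x(\cdot,d)$, $u_t$, and $g_{T+1}$ are nonnegative and convex on $\mathcal S_t$, $\mathcal A_t$, $\mathcal S_{t+1}$, and $\mathcal S_{T+1}$, respectively.*

Condition 1 restates the requirement in [9] that the feasible pairs be the lattice points of a polygon whose edge directions are multiples of $45^\circ$. Rounding the right-hand sides down makes them integers without changing the lattice points.

Each $D_t$ is given by a list of at most $n^*$ values with positive integer weights proportional to their probabilities. Let $Q_t$ be the sum of these weights and $Q:=Q_1\cdots Q_T$. The rational costs $g_t$ and the transitions $f_t$ are evaluated by oracles in polynomial times $t_g$ and $t_f$.

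Let $U_{\mathcal S}:=\max_t|\mathcal S_t|$ and $U_{\mathcal A}:=\max_{t,I}|\mathcal A_t(I)|$. Let $U_g$ be the ratio of the largest to the smallest nonzero value among $g_1,\dots,g_{T+1}$. Let $U_\sigma$ be the same ratio for the absolute slopes of the functions $g_t(\cdot,x,d)$ and $g_{T+1}$. As in [9], the logarithms of $U_{\mathcal S}$, $U_{\mathcal A}$, and $U_g$ are polynomially bounded in the input size.

In bounds such as (1.1), arithmetic operations have unit cost and $\log x$ stands for $\log_2(2+x)$. The symbol $\log_K$ has its usual meaning.

### 2.2. The algorithm

**Definition 2.2** (see [9]). *Let $\varphi\ge0$ be convex on $D$, and let $W\subseteq D$ contain both endpoints of $D$. Let $\hat\varphi$ interpolate $\varphi$ linearly between consecutive points of $W$. Then $W$ is a* $K$-approximation set *of $\varphi$ if $\hat\varphi\le K\varphi$ on $D$.*

The function $\hat\varphi$ is always convex and at least $\varphi$. It can be evaluated in $O(\log|W|)$ time from a sorted table.

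**Algorithm 1.** ApxSetSlope$(\varphi,D,K)$, from [9].

1. Find a minimizer $c$ of $\varphi$. Set $x\leftarrow c$ and $W\leftarrow\{c\}$.
2. While $x<D^{\max}$, set $x\leftarrow\max\{y\in D:\varphi(y)\le K\ell_x(y)\}$ and add $x$ to $W$.
3. Perform the mirror image of step 2, going left from $c$. Return $W$.

The point following $x$ always passes the test in step 2, so the explicit safeguard for this in [9] can be omitted.

For a function $h$ on $\mathcal S_{t+1}$, define
$$G_t^h(I,x):=E\big[g_t(I,x,D_t)+h(f_t(I,x,D_t))\big],\qquad (B_th)(I):=\min_{x\in\mathcal A_t(I)}G_t^h(I,x).$$

**Algorithm 2.** The FPTAS of [9].

1. Set $K\leftarrow1+\frac{\epsilon}{2(T+1)}$.
2. For $t=T+1,\dots,1$:
   - Let $\bar z_t$ denote $g_{T+1}$ if $t=T+1$, and $B_t\hat z_{t+1}$ otherwise. It is evaluated on demand.
   - Set $W_t\leftarrow$ ApxSetSlope$(\bar z_t,\mathcal S_t,K)$.
   - Let $\hat z_t$ interpolate $\bar z_t$ on $W_t$.
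3. Return $\hat z_1$.

## 3. Accuracy and running time

The algorithm compresses $\bar z_t$, whereas we want a bound in terms of $z_t$. A slope ratio can change greatly under a small relative perturbation, so we use a more stable quantity.

We say that $\varphi\ge0$ has *distortion at most $U$*, where $U\ge1$, if its domain is the union of at most three intervals on each of which $\lambda\le\varphi\le U\lambda$ for some affine function $\lambda$. In that case, every function between $\varphi$ and $C\varphi$ has distortion at most $CU$.

**Theorem 3.1.** *Let $\varphi\ge0$ be convex on a finite sorted set $D$ of integers, and let $K>1$. Algorithm 1 computes a $K$-approximation set $W$ using $O(|W|\log|D|)$ evaluations of $\varphi$ and arithmetic operations. Moreover:*

(i) *$|W|=O(1+\log_K\rho(\varphi))$.*

(ii) *If $\varphi$ has distortion at most $U$, then $|W|\le24\lceil\log_K(1+U)\rceil$.*

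(iii) *$\varphi$ has distortion at most $\rho(\varphi)$.*

Part (i) recovers [9, Thm. 3.2] and is not needed in what follows. The next result, known from [5], lets us apply the routine at every stage.

**Proposition 3.2.** *In a convex DP, let $h$ be convex on $\mathcal S_{t+1}$. Then $G_t^h(I,\cdot)$ is convex for every $I\in\mathcal S_t$, and $B_th$ is convex.*

We can now state the main theorem.

**Theorem 3.3.** *For every convex DP and rational $0<\epsilon<1$, Algorithm 2 returns a function $\hat z_1$ with*
$$z_1(I_1)\le\hat z_1(I_1)\le(1+\epsilon)\,z_1(I_1)\qquad\text{for all }I_1\in\mathcal S_1.$$
*It runs in time (1.1) for any $U$ such that every $z_t$ has distortion at most $U$. In particular, one may take*
$$U=\max_t\,\min\{R(z_t),V(z_t)\}\le(T+1)\,U_g\,Q.$$
*The number of bit operations is polynomial in the input size and $1/\epsilon$.*

The proofs are in Appendix A. The algorithm does not need to know $U$.

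## 4. The bound in terms of the input

Let $A:=\max_{t,d}|a_t(d)|$. Let $U'_\sigma$ be the ratio of the largest to the smallest nonzero absolute slope among all the components in Definition 2.1.

**Proposition 4.1.** *For every convex DP, Algorithm 2 runs in time (1.1) with $U=Q(2A+4)^TU'_\sigma$. If the DP is deterministic, or if $g_{T+1}$ is everywhere positive, one may also take $U=(T+1)U_g$.*

Together with Theorem 3.3, this gives (1.2). The qualitative message of [9] thus survives: when the slopes of the components are comparable, the running time has a bound independent of the range of the costs. The printed bound itself does not survive.

**Proposition 4.2.** *Fix $0<\epsilon<1$, and let $N\ge2$.*

(i) *There is a convex DP with $T=1$, $n^*=U_{\mathcal S}=U_g=N$, $U_{\mathcal A}=2$, and $U_\sigma=1$ on which Algorithm 2 makes at least $N^2$ calls to the cost oracle.*

(ii) *Every deterministic algorithm that returns a value in $[z_1(I_1),2z_1(I_1)]$ on all convex DPs makes at least $N^2$ calls to the cost oracle on some convex DP with $T=2$, $n^*=U_{\mathcal S}=U_{\mathcal A}=N$, and $U_\sigma=1$.*

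In both cases, (1.1) with $U=\min\{U_\sigma,TU_g\}$ allows only $O(N\log^3N)$ calls. By (i), the bound fails for Algorithm 2 even with $U=TU_g$. By (ii), no other deterministic algorithm can rescue the printed bound. The proofs are in Appendix B.

## 5. Final remarks

The analysis of the FPTAS of [9] reduces to comparisons between affine functions and one rounding step. Since distortion is stable under approximation, the running time can be bounded in terms of the exact value functions, with no need to track the slopes of the computed ones. We have not tried to optimize the factors $Q$ and $(2A+4)^T$ in (1.2). Any sharper estimate of the distortion for a particular model can be substituted directly into Theorem 3.3.

## Appendix A. Proofs for section 3

*Proof of Theorem 3.1.* Assume $|D|\ge2$. By symmetry it suffices to study the points $c=w_0<w_1<\cdots$ produced in step 2.

*Accuracy and time.* On $[w_i,w_{i+1}]$ the functions $\hat\varphi$ and $K\ell_{w_i}$ are affine, and $\hat\varphi\le K\ell_{w_i}$ at both ends. Hence $\hat\varphi\le K\ell_{w_i}\le K\varphi$ at all points of $D$ in between. The point $c$ is found by binary search on the sign of the slope. Since $\varphi-K\ell_x$ is convex, the points passing the test in step 2 form an interval containing $x$. So each $w_{i+1}$ is also found by one binary search.

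*Growth.* The affine function $\ell_{w_{i+2}}-K\ell_{w_i}$ is nonpositive at $w_i$, because tangents lie below $\varphi$. It is positive at $w_{i+2}$, because that point failed the test for $w_i$. It is therefore positive on all of $[w_{i+2},\infty)$. Chaining $k\ge1$ of these inequalities, and using that $\ell_{w_i}$ is nondecreasing, we get
$$\varphi(y)>K^k\ell_x(y)\ge K^k\varphi(x)\qquad\text{for }x=w_i,\ y=w_{i+2k}.\tag{A.1}$$

*Part* (ii). Let $k=\lceil\log_K(1+U)\rceil$. Suppose that an interval on which $\lambda\le\varphi\le U\lambda$ contains $x=w_i$, $y=w_{i+2k}$, and $v=w_{i+4k}$. Write $y=(1-\theta)x+\theta v$. Since $\lambda(x)\ge0$, we have $\theta\varphi(v)\le U\theta\lambda(v)\le U\lambda(y)\le U\varphi(y)$. Using $\ell_y(x)\le\varphi(x)$ and applying (A.1) twice,
$$K^k\varphi(y)=(1-\theta)K^k\ell_y(x)+\theta K^k\ell_y(v)<\varphi(y)+\theta\varphi(v)\le(1+U)\varphi(y).$$
This contradicts the choice of $k$. So each of the two sweeps puts at most $4k$ points in each of the three intervals.

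*Part* (iii). If $\ell_x$ has positive slope, then
$$\ell_x(y)\le\varphi(y)\le\rho(\varphi)\,\ell_x(y)\qquad\text{for all }y\in D\text{ with }y>x.\tag{A.2}$$
The factor $V(\varphi)$ suffices because $\ell_x(y)$ is at least the positive value of $\varphi$ at the point following $x$. The factor $R(\varphi)$ suffices because $\varphi(x)=\ell_x(x)\ge0$ and no slope of $\varphi$ exceeds $R(\varphi)$ times that of $\ell_x$. Now $\varphi$ is constant on its interval of minimizers. Applying (A.2) at the last minimizer handles the interval to the right, and the interval to the left is symmetric.

*Part* (i). If $w_2$ exists, then $\ell_{w_2}(w_2)>\varphi(w_0)\ge\ell_{w_2}(w_0)$ by (A.1), so $\ell_{w_2}$ has positive slope. If $w_{2+2k}$ exists for some $k\ge1$, then (A.1) and (A.2) with $x=w_2$ give $K^k<\rho(\varphi)$. ∎

*Proof of Proposition 3.2.* Interpolate $h$ and the components linearly between consecutive integers. Then $G=G_t^h$ becomes a convex function on the convex hull of the feasible pairs, which proves the first claim. For integer $I$, the function $G(I,\cdot)$ is affine between consecutive integers, because $a_t(d)I+c_t(d)\in\mathbb Z$ and $b_t(d)\in\{-1,0,1\}$.

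Let $x^-$ and $x^+$ be optimal at the states $I-1$ and $I+1$, and let $\bar x$ be their average. Every constraint $\beta x\le\gamma-\alpha I$ holds at $\bar x$. Its right-hand side is an integer and $\beta\in\{-1,0,1\}$, so it also holds at $\lfloor\bar x\rfloor$ and $\lceil\bar x\rceil$. One of these two feasible actions costs at most $G(I,\bar x)$. Therefore
$$(B_th)(I)\le G(I,\bar x)\le\tfrac12(B_th)(I-1)+\tfrac12(B_th)(I+1).\qquad∎$$

*Proof of Theorem 3.3.* By Proposition 3.2 and backward induction, all of $z_t$, $\bar z_t$, and $\hat z_t$ are nonnegative and convex. The operator $B_t$ is monotone. Since costs are nonnegative, it also satisfies $B_t(Ch)\le C\,B_th$ for $C\ge1$. Theorem 3.1 and backward induction thus give
$$z_t\le\bar z_t\le\hat z_t\le K^{T+2-t}z_t\le e^{\epsilon/2}z_t\le(1+\epsilon)z_t.$$

In particular, $\bar z_t$ has distortion at most $2U$. By Theorem 3.1(ii), every $W_t$ has size at most $m=O(\frac T\epsilon\log U)$. Each of the $T+1$ stages evaluates $\bar z_t$ at $O(m\log U_{\mathcal S})$ states. For $t\le T$, each evaluation is a binary search that uses $O(\log U_{\mathcal A})$ values of the convex function $G_t^{\hat z_{t+1}}(I,\cdot)$. Each such value costs $O(n^*(t_g+t_f+\log m))$. The product of these bounds is (1.1).

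By Theorem 3.1(iii), we may take $U=\max_t\rho(z_t)$. Let $g^{\max}$ and $g^{\min}$ be the largest and smallest nonzero costs. (If all costs vanish, then $U=1$.) Clearly $z_t\le(T+1)g^{\max}$. If $z_t(I)>0$, then an optimal policy pays at least $g^{\min}$ for some outcome of $(D_t,\dots,D_T)$, and every outcome has probability at least $1/Q$. Hence $V(z_t)\le(T+1)U_gQ$, and the number of operations is polynomial.

Finally, the computed function values are at most $2(T+1)g^{\max}$. By backward induction they have a common denominator: the product of $Q$, the denominators of all oracle answers received, and all gaps between consecutive points of the sets $W_t$. This product has polynomially many factors, each of polynomial length. So all numbers used have polynomial length. ∎

## Appendix B. Proofs for section 4

*Proof of Proposition 4.1.* If the DP is deterministic or $g_{T+1}>0$, then every nonzero value of $z_t$ is at least $g^{\min}$. Thus $V(z_t)\le(T+1)U_g$, which proves the second claim.

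For the first, let $s$ be the smallest nonzero absolute slope of a component, with $s=1$ if there is none. Replace each component $\eta$ by
$$\eta':=\min\eta+s\cdot\operatorname{dist}(\,\cdot\,,\arg\min\eta).$$
Then $\eta'\le\eta\le U'_\sigma\eta'$. The new DP is convex, and its value functions satisfy $z'_t\le z_t\le U'_\sigma z'_t$. By Theorems 3.1(iii) and 3.3, it suffices to show that $R(z'_t)\le Q(2A+4)^T$.

Any two values of one component $\eta'$ differ by an integer multiple of $s$. By backward induction, any two values of $z'_t$ differ by an integer multiple of $s/(Q_t\cdots Q_T)$. So its nonzero absolute slopes are at least $s/Q$.

The absolute slopes of $z'_{T+1}$ are at most $s$. Suppose that those of $z'_{t+1}$ are at most $L$, where $L\ge s$. By condition 1 of Definition 2.1, the endpoints of $\mathcal A_t(I)$ move by at most 1 when $I$ moves by 1. An optimal action at a state is therefore within distance 1 of a feasible action at an adjacent state. Passing to that state and action changes the arguments of the state and action costs by at most 1 each, and it changes the next state by at most $A+1$. Hence the absolute slopes of $z'_t$ are at most
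$$2s+(A+1)(s+L)\le(2A+4)L.$$
It follows that all absolute slopes are at most $s(2A+4)^T$. ∎

*Proof of Proposition 4.2.* In both examples we take $\mathcal S_{T+1}=\{0,1\}$, $g_{T+1}(I)=I$, and $f_T=0$. No terminal cost is ever paid.

(i) Let $\mathcal S_1=[1,\dots,N]$, $\mathcal A_1(I)=\{0,1\}$, and $g_1(I,x,d)=\max\{I-d,0\}$. Let $D_1$ take the value $d\in[0,\dots,N-1]$ with probability $C4^d$, where $C$ normalizes. The parameters are as stated, and
$$z_1(I)=C\sum_{d=0}^{I-1}4^d(I-d)>0,\qquad z_1(I+1)\ge4z_1(I).$$
If an interior state $I$ were missing from $W_1$, we would have
$$\hat z_1(I)=\tfrac12\big(\hat z_1(I-1)+\hat z_1(I+1)\big)\ge\tfrac12z_1(I+1)\ge2z_1(I),$$
contrary to Theorem 3.3. So the algorithm evaluates $\bar z_1$ at all $N$ states, and each evaluation takes at least $N$ calls.

(ii) Put $M=10N^2$. In the first period, let $\mathcal S_1=\mathcal A_1(I)=\{0,1\}$, $I_1=0$, $g_1(I,x,d)=I$, and $f_1(I,x,d)=d$. Let $D_1$ take the value $d\in[1,\dots,N]$ with probability $CM^{-d}$, where $C$ normalizes.

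In the second period, let $\mathcal S_2=[1,\dots,N]$ and $\mathcal A_2(I)=[I,\dots,N]$. Let $D_2$ be uniform on $[1,\dots,N]$, and let
$$g_2(I,x,d)=I+\mu(x,d)M^x,$$
where $\mu$ is an $N\times N$ array with entries in $\{1,5N^2\}$. The function $x\mapsto\mu(x,d)M^x$ at least doubles at every step, so it is increasing and convex. Thus every $\mu$ gives a convex DP, in which $x=I$ is optimal in the second period. All slopes with respect to the state equal 1, so $U_\sigma=1$. Also $\log U_g=O(N\log N)$. We have
$$z_1(0)=C\Big(\sum_{I=1}^NIM^{-I}+\frac1N\sum_{I,d}\mu(I,d)\Big).$$

If $\mu\equiv1$, this is at most $C(1+N)\le2CN$, so the algorithm returns at most $4CN$. If some entry equals $5N^2$, it is at least $5CN$. Each oracle call reveals at most one entry. An algorithm that leaves an entry unread when $\mu\equiv1$ therefore gives a wrong answer when that entry is raised to $5N^2$. So it must make at least $N^2$ calls. ∎
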